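# One Subset Is Enough: A Short Proof That Data Shapley Can Be No Better Than Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Shapley scores are often used to decide which training data to keep. Wang et al. (2024) showed that, when the utility function is unrestricted, no test based on these scores compares two datasets better than random guessing in the worst case. Their proof rests on a basis for the null space of the Shapley value. We give a proof of a few lines that uses only the definition. We change the utility of one subset and subtract a modular function to restore the scores, and this correction undoes at most two thirds of the change. One formula handles every pair of datasets, with no case analysis. It also shows that the subset selected by Data Shapley can be the unique worst subset, and it determines exactly when the impossibility holds for the Shapley value and for other semivalues.

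## 1. Introduction

**Data Shapley and data selection.** Data Shapley (Ghorbani & Zou, 2019; Jia et al., 2019) scores each training point by its Shapley value (Shapley, 1953) in a game whose payoff is model performance. Keeping the points with the highest scores presumes that the scores reveal which of two datasets is better. The main theorem of Wang et al. (2024) says that in general they do not: every score vector is compatible with both answers.

**Motivation.** It is clear that $n$ scores cannot determine $2^n-1$ utilities. However, counting dimensions does not show that a *given* comparison is lost. For that, one needs a utility function with zero Shapley vector that separates the two given datasets. Wang et al. obtain it from the basis of Yokote et al. (2016), by picking a basis element according to how it intersects the two datasets. We show that neither the basis nor this choice is needed.

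This paper makes two contributions.

**A proof from the definition.** The indicator of a nonempty proper subset $A$ has a Shapley vector of $\ell_1$-norm $2/\binom{n}{|A|}$. For $n\ge3$ this is less than $1$, and the theorem follows from that inequality. Section 3 gives the construction, and Appendix B.1 contains the complete proof.

**What else does the proof give?** The construction depends on only one of the two datasets, so it moves that dataset above or below all others at once. It adapts to bounded utilities and to semivalues. We also identify the boundary cases in which the original statements need an exception.

## 2. Background

**Utility functions.** Let $N=\{1,\dots,n\}$ be the training set. A *utility function* is a map $v:2^N\to\mathbb R$ with $v(\varnothing)=0$.

**Notation.** For $x\in\mathbb R^n$, write $x[S]:=\sum_{i\in S}x_i$ and $\|x\|_1:=\sum_i|x_i|$. The function $S\mapsto x[S]$ is called *modular*. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S\cup i$ and $S\setminus i$.

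**Definition 1** (Shapley, 1953). The Shapley vector $\phi(v)\in\mathbb R^n$ has entries

$$
\phi_i(v):=\sum_{S\subseteq N\setminus i}\frac{|S|!\,(n-|S|-1)!}{n!}\,\bigl[v(S\cup i)-v(S)\bigr].
$$

**Two immediate facts.** First, $\phi$ is linear in $v$. Second, the modular function $S\mapsto x[S]$ has Shapley vector $x$. Indeed, every bracket then equals $x_i$, and the coefficients sum to $1$ because each of the $n$ possible sizes of $S$ contributes $1/n$.

## 3. Why Can't Data Shapley Compare Two Datasets?

### 3.1 The Hypothesis Testing Framework

We use the framework of Wang et al. (2024), which builds on Bilodeau et al. (2024). Given $S_1,S_2\subseteq N$, the hypotheses are

$$
H_{(0)}:\ v(S_1)\ge v(S_2),\qquad H_{(a)}:\ v(S_1)<v(S_2).
$$

Let $\mathcal F^{(0)}$ and $\mathcal F^{(a)}$ be the sets of utility functions that satisfy them.

**Tests and their quality.** A *test* is any map $\mathbf h:\mathbb R^n\to[0,1]$. It sees only $\phi(v)$ and rejects $H_{(0)}$ with probability $\mathbf h(\phi(v))$. Its worst-case success rates are

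$$
\mathrm{TrueNeg}(\mathbf h):=\inf_{v\in\mathcal F^{(0)}}\bigl[1-\mathbf h(\phi(v))\bigr],\qquad
\mathrm{TruePos}(\mathbf h):=\inf_{v\in\mathcal F^{(a)}}\mathbf h(\phi(v)).
$$

For a coin flip, these rates sum to $1$.

### 3.2 Analysis

**No test beats a coin flip.** The following is the main theorem of Wang et al. (2024).

**Theorem 2.** *Let $n\ge3$, and let $S_1\ne S_2$ be subsets of $N$ with $\{S_1,S_2\}\ne\{\varnothing,N\}$. Every test $\mathbf h$ satisfies*

$$
\mathrm{TrueNeg}(\mathbf h)+\mathrm{TruePos}(\mathbf h)\le1 .
$$

**The reason behind Theorem 2.** As in the original paper, the bound follows from a stronger statement about every score vector.

**Theorem 3.** *Under the same assumptions, for every $s\in\mathbb R^n$ there are $v\in\mathcal F^{(0)}$ and $v'\in\mathcal F^{(a)}$ with $\phi(v)=\phi(v')=s$.*

Let $A$ be one of $S_1,S_2$ that is neither $\varnothing$ nor $N$. Let $\delta(S):=\mathbb 1[S=A]$ and $p:=\phi(\delta)$. Both required functions lie on the line

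$$
\boxed{\,v_t(S):=s[S]+t\,\bigl(\delta(S)-p[S]\bigr),\qquad t\in\mathbb R.\,}\tag{1}
$$

The two terms in parentheses have the same Shapley vector, so $\phi(v_t)=s$ for every $t$. When $t$ increases by one, $\delta$ gives $A$ one unit of advantage over every other subset, while the correction takes back at most $\|p\|_1=2/\binom n{|A|}\le2/3$. Hence $A$ wins for large positive $t$ and loses for large negative $t$. Appendix B.1 checks each step.

**Remark 1 (The assumptions lose nothing).** The formal statements in Appendix B of Wang et al. take $S_1,S_2$ distinct, nonempty and proper. We additionally allow one of them to be $\varnothing$ or $N$. Those statements do not mention $n\ge3$, but they need it: for $n=2$ the only pair they cover is $\{1\},\{2\}$, and both conclusions are false for that pair (Proposition 4).

**Remark 2 (An example).** Take $n=3$, $A=\{1,2\}$ and $s=(\frac13,\frac13,\frac13)$. Then $p=(\frac16,\frac16,-\frac13)$. Table 1 shows two points on the line (1).

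| $S$ | $\varnothing$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $N$ |
|---|---|---|---|---|---|---|---|---|
| $v_{1/2}$ | 0 | 1/4 | 1/4 | 1/2 | **1** | 3/4 | 3/4 | 1 |
| $v_{-1}$ | 0 | 1/2 | 1/2 | 0 | **0** | 1/2 | 1/2 | 1 |

*Table 1. Both rows have Shapley vector $s$. The set $\{1,2\}$ is the best pair in the first row and the worst in the second.*

## 4. How Far Does the Construction Reach?

The proofs for this section are in Appendix B.2.

### 4.1 The Remaining Pairs

If $S_1=S_2$, there is nothing to test. The next result settles the other pairs left out of Theorems 2 and 3.

**Proposition 4.** *Let $n\ge1$ and $S_1\ne S_2$. The conclusions of Theorems 2 and 3 both fail if $\{S_1,S_2\}=\{\varnothing,N\}$, or if $n=2$ and $\{S_1,S_2\}=\{\{1\},\{2\}\}$. In every other case both hold.*

### 4.2 Consequences for Data Selection

Formula (1) does not mention the set with which $A$ is compared. A single utility function therefore decides all comparisons involving $A$.

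**Corollary 5.** *Let $n\ge3$, $s\in\mathbb R^n$ and $\varnothing\ne A\subsetneq N$. Among the utility functions with Shapley vector $s$, there is one whose unique maximizer is $A$ and one whose unique minimizer is $A$.*

In particular, for any scores and any $1\le k\le n-1$, the $k$ points with the highest scores may form the worst of all $2^n$ subsets.

Theorem 3 allows arbitrary $s$, so it requires utilities of unrestricted range. The testing bound does not.

**Corollary 6.** *Let $n\ge3$, and let $S_1,S_2$ be distinct and nonempty. Theorem 2 remains true when both infima are restricted to utilities with values in $[0,1]$. If $|S_1|=|S_2|$, the utilities may also be required to be monotone and submodular.*

**Remark 3 (Other data values).** The proof does not use the efficiency axiom. In Appendix B.3 we apply it to all semivalues. For $n\ge3$ and distinct nonempty proper subsets, the impossibility always holds for Beta Shapley (Kwon & Zou, 2022) and Data Banzhaf (Wang & Jia, 2023). For leave-one-out it holds unless both subsets have size $n-1$.

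## 5. Conclusion & Limitations

A change in the utility of one subset moves the Shapley vector, in $\ell_1$-norm, by less than the change itself. This is enough to prove the impossibility theorem of Wang et al. (2024).

**Limitations.** Like the original theorem, these are worst-case results. We do not claim that the functions in (1) arise from a standard learning algorithm.

**Future work.** It would be useful to know for which learning algorithms a similar ambiguity can be produced by changing only the validation set.

## A. Extended Related Works

### A.1 The Original Proof

Wang et al. (2024) use the *commander games* $\bar u_T(S)=\mathbb 1[|S\cap T|=1]$. They cite two results of Yokote et al. (2016): these games form a basis of the space of utility functions, and those with $|T|\ge2$ have zero Shapley vector. They then need a set $T$ with $|T|\ge2$, $|T\cap S_1|=1$ and $|T\cap S_2|\ne1$, whose existence they assert.

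This last step needs care, since no such $T$ exists for $S_1=N\setminus i$ and $S_2=\{i\}$. For $n\ge3$ it can be repaired by allowing coefficients of either sign, with a suitable triple $T$ when $S_1,S_2$ are complementary and a suitable pair otherwise. The basis property can also be dropped. Even this trimmed proof needs a special family of games, a lemma placing it in the null space, and a choice of $T$ by cases. In (1), membership in the null space holds by construction, and one inequality separates $A$ from every other subset.

For semivalues, Wang et al. use a second basis, due to Dragan (2002). We reuse (1).

### A.2 The Null Space of the Shapley Value

The ingredients of (1) are classical. Indicators of single coalitions are known as *Dirac games* (see, e.g., Casajus et al., 2024). Splitting a game into a modular part and a part with zero Shapley vector is standard. The null space was studied by Kleinberg & Weiss (1985), and Faigle & Grabisch (2016) describe all games with a prescribed linear value. Our contribution is the observation that the $\ell_1$ bound for one Dirac game already proves the comparison theorem. We are not aware of an earlier proof along these lines.

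Several recent papers also use the null space. Tian et al. (2026) discuss the failure of Shapley-based selection through its dimension and an example. Li et al. (2026) use it to change the optimal ordering of the players while fixing their Shapley values. Fried (2026) studies the common null space of all semivalues and adds small null perturbations to a strictly convex game. The submodular part of Corollary 6 uses the concave version of that device.

## B. Deferred Proofs

### B.1 The Main Theorem

**Theorem 3 (restated).** *Let $n\ge3$, $S_1\ne S_2$ and $\{S_1,S_2\}\ne\{\varnothing,N\}$. For every $s\in\mathbb R^n$ there are $v\in\mathcal F^{(0)}$ and $v'\in\mathcal F^{(a)}$ with $\phi(v)=\phi(v')=s$.*

*Proof.* Write $\{S_1,S_2\}=\{A,B\}$ with $k:=|A|\in\{1,\dots,n-1\}$. Let $\delta(S)=\mathbb 1[S=A]$ and $p=\phi(\delta)$. The sum defining $p_i$ has a single nonzero term, namely $S=A\setminus i$ if $i\in A$, and $S=A$ if $i\notin A$. Therefore

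$$
\|p\|_1=k\,\frac{(k-1)!\,(n-k)!}{n!}+(n-k)\,\frac{k!\,(n-k-1)!}{n!}=\frac{2}{\binom nk}\le\frac23 .
$$

The function $v_t(S)=s[S]+t(\delta(S)-p[S])$ vanishes at $\varnothing$, and $\phi(v_t)=s+t(p-p)=s$. Moreover,

$$
v_t(A)-v_t(B)=s[A]-s[B]+t\,\bigl(1-p[A\setminus B]+p[B\setminus A]\bigr).\tag{2}
$$

The coefficient of $t$ is at least $1-\|p\|_1\ge\frac13$, so (2) takes both signs as $t$ ranges over $\mathbb R$. ∎

**Theorem 2 (restated).** *Under the same assumptions, every test satisfies $\mathrm{TrueNeg}(\mathbf h)+\mathrm{TruePos}(\mathbf h)\le1$.*

*Proof.* Fix any $s$. The functions $v$ and $v'$ just constructed give $\mathrm{TrueNeg}(\mathbf h)\le1-\mathbf h(s)$ and $\mathrm{TruePos}(\mathbf h)\le\mathbf h(s)$. ∎

### B.2 Proofs for Section 4

*Proof of Proposition 4.* The efficiency property of the Shapley value states that $v(N)-v(\varnothing)=\sum_i\phi_i(v)$. For $n=2$, Definition 1 gives $v(\{1\})-v(\{2\})=\phi_1(v)-\phi_2(v)$. In both listed cases, $\phi(v)$ therefore determines which hypothesis holds, and some test has $\mathrm{TrueNeg}+\mathrm{TruePos}=2$.

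The only pairs not yet covered have $n=2$, with $A$ a singleton and $B\in\{\varnothing,N\}$. Then $|p_1|=|p_2|=\frac12$, and $A,B$ differ in one element. The coefficient of $t$ in (2) is $\frac12$, so the proofs in Appendix B.1 apply. ∎

*Proof of Corollary 5.* Equation (2) and the lower bound $\frac13$ on its coefficient hold for every $B\ne A$. Also $|s[A]-s[B]|\le\|s\|_1$. Hence $A$ is the unique maximizer of $v_t$ for $t>3\|s\|_1$, and the unique minimizer for $t<-3\|s\|_1$. ∎

*Proof of Corollary 6.* It suffices to find two utilities in the restricted class that share a Shapley vector and rank $S_1,S_2$ in strictly opposite orders. In the notation of Appendix B.1, put $g(S):=\delta(S)-p[S]$. Then $\phi(g)=0$ and $g(A)>g(B)$. Since $p[A]=-p[N\setminus A]=1/\binom nk$ and $\|p\|_1\le\frac23$, we also have $g(\varnothing)=g(N)=0$ and $|g|\le1$.

For the first claim, take

$$
v_\pm(S)=\tfrac12\bigl(\mathbb 1[S\ne\varnothing]\pm g(S)\bigr).
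$$

For the second, take

$$
v_\pm(S)=\sqrt{|S|/n}\pm\varepsilon g(S).
$$

The function $\sqrt{|S|/n}$ takes the same value on $A$ and $B$. Its marginal contributions are strictly positive and strictly decrease as the set grows. These finitely many strict inequalities persist for small $\varepsilon>0$, so $v_\pm$ are monotone and submodular. Their values lie between $v_\pm(\varnothing)=0$ and $v_\pm(N)=1$. ∎

### B.3 Extension of Theorem 3 to Semivalues

A *semivalue* on $N$ (Dubey et al., 1981) is given by weights $w_1,\dots,w_n\ge0$ with sum $1$:

$$
\phi^w_i(v):=\sum_{S\subseteq N\setminus i}\frac{w_{|S|+1}}{\binom{n-1}{|S|}}\bigl[v(S\cup i)-v(S)\bigr].
$$

The Shapley value has $w_k=1/n$, and leave-one-out has $w_n=1$. For Beta Shapley and Data Banzhaf, all weights are positive. Both facts from Section 2 hold for $\phi^w$, for the same reasons.

**Theorem 7.** *Let $n\ge3$, and let $S_1,S_2$ be distinct nonempty proper subsets of $N$. The conclusions of Theorems 2 and 3 hold for $\phi^w$, except in the following cases:*

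1. *$w_1=1$ and $|S_1|=|S_2|=1$;*
2. *$w_n=1$ and $|S_1|=|S_2|=n-1$;*
3. *$n=3$, $w_2=1$ and $S_2=N\setminus S_1$.*

*In these cases $v(S_1)-v(S_2)=\phi^w(v)[S_1]-\phi^w(v)[S_2]$ for every $v$, so both conclusions fail.*

*Proof.* Let $(A,B)$ be either ordering of the two sets, put $k=|A|$, and use (1) with $p=\phi^w(\delta)$. Then $\phi^w(v_t)=s$. We have $p_i=w_k/\binom{n-1}{k-1}$ for $i\in A$ and $p_i=-w_{k+1}/\binom{n-1}{k}$ for $i\notin A$, so

$$
\|p\|_1=\frac{n\,(w_k+w_{k+1})}{\binom nk}\le1 .
$$

The coefficient of $t$ in (2) equals $1-\sum_{i\in A\triangle B}|p_i|$. If it is positive, the proofs in Appendix B.1 apply. If it is zero, then $\|p\|_1=1$ and $p$ vanishes outside $A\triangle B$. This means:

- $k\in\{1,n-1\}$ and $w_k+w_{k+1}=1$;
- $w_k=0$ if $A\cap B\ne\varnothing$, and $w_{k+1}=0$ if $A\cup B\ne N$.

Suppose the coefficient is zero for both orderings. If both sets have size $1$, their union is not $N$, which gives case 1. If both have size $n-1$, they intersect, which gives case 2. Otherwise their sizes are $1$ and $n-1$, and $w_1+w_2=w_{n-1}+w_n=1$ forces $n=3$ and $w_2=1$. Taking $A$ to be the singleton then gives $A\cup B=N$, which is case 3.

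It remains to check the stated identity. In case 1 it follows from $\phi_i^w(v)=v(\{i\})$, and in case 2 from $\phi_i^w(v)=v(N)-v(N\setminus i)$. In case 3, writing $N=\{i,j,l\}$, we have

$$
2\phi^w_i(v)=v(\{i,j\})-v(\{j\})+v(\{i,l\})-v(\{l\}),
$$

and symmetrically for $j$ and $l$. Hence $\phi^w_i(v)-\phi^w_j(v)-\phi^w_l(v)=v(\{i\})-v(\{j,l\})$. ∎

Case 2 is a necessary exception to the semivalue extension in Wang et al. (2024), which includes leave-one-out without restricting the sizes of the two nonempty proper subsets.
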